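# Sublinear Sample Complexity of Latent Causal Graph Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional causal representation learning (CRL) aims to recover $n$ latent causal variables and the graph that connects them. Existing finite-sample guarantees for the graph first require accurate estimates of score differences or of the mixing matrix. This paper asks whether the graph can be learned from data too scarce to estimate either, and shows that it can. The setting has linear mixing, linear observational mechanisms, and one arbitrary soft intervention per node. When each intervention shifts the mean of its target, the minimax number of samples per environment for recovering all ancestral relations with probability $1-\delta$ is $\Theta(n^{2/3}\log^{1/3}(n/\delta))$. When each node is only within $r$ steps of a mean-shifted node, the exponent of $n$ becomes exactly $(2r+2)/(2r+3)$. Under hard interventions and bounded in-degree, the same number of samples yields the entire weighted graph. In the same model classes, nontrivial estimation of the latent variables or of the score differences requires $\Omega(n)$ samples.

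## 1 Introduction

Causal representation learning explains observed data through unobserved, causally related factors. In its linear form, latent variables $Z\in\mathbb R^n$ follow a directed acyclic graph (DAG) $\mathcal G$, and one observes $X=\mathbf GZ$ for an unknown matrix $\mathbf G$. Under nondegeneracy conditions, one soft intervention per node identifies the transitive closure of $\mathcal G$, and identifies the variables up to mixing with their parents [1, 2].

Acartürk, Varıcı, Shanmugam, and Tajer [3] gave the first finite-sample versions of these guarantees. They note that their graph algorithm and their variable algorithm are decoupled. Both algorithms take estimated score differences as input, however, and the authors identify score estimation as the bottleneck. This raises the question of whether the two objectives also decouple statistically:

> Can the latent graph be recovered when neither the score differences nor the latent variables can be estimated?

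We answer this question for linear latent models. The answer depends on the *shift radius* $r$, which bounds the number of steps needed to reach any node from one whose intervention moves its mean. Let $\theta$ be the minimum edge strength and put $K\triangleq\theta^{-2}\log(n/\delta)$.

- **Latent graph recovery:** When $K$ is at most a small multiple of $n$, the minimax sample size per environment is
$$\Theta\Big(n^{\frac{2r+2}{2r+3}}\,K^{\frac1{2r+3}}\Big).$$
The exponents of $n$ are $2/3,\,4/5,\,6/7,\dots$ The upper bound requires no sparsity and does not depend on the conditioning of $\mathbf G$.
- **Edge weight recovery:** Under hard interventions and bounded in-degree, the same rate is achievable and optimal for estimating all edge weights.
- **Separation from the representation:** With $o(n)$ samples, every linear encoder is asymptotically uncorrelated with almost all latent variables. No score difference estimator improves asymptotically on the zero function.

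**Methodology.** The algorithms multiply independent estimates of mean and covariance differences to form scalar statistics. Each factor is dominated by noise, but the product concentrates. Whitening is possible because the environments can be pooled. The lower bound must compare two mixtures that are both easily distinguished from pure noise. We handle this by proving that posterior knowledge of a latent direction contracts by a factor $N/n$ at each step away from a mean shift, where $N$ is the sample size.

**Related work.** The closest study is [3]. It covers general latent models and recovers the graph from $\mathcal O((n\log(n/\delta))^4)$ samples per environment, up to model-dependent constants. Lee, Jin, and Aragam [4] treat linear latent models with $\mathcal O(\log n)$ multi-node environments. They estimate the mixing matrix first, and their graph guarantee needs order $n^2$ samples in total, up to logarithms. Our assumptions differ from those of both papers, chiefly in requiring mean shifts. For $r=0$, our total over all environments is $\tilde{\mathcal O}(n^{5/3})$. We know of no earlier graph guarantee in this setting with fewer than $n$ samples per environment, and of no matching lower bound.

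Outside CRL, it is known that a functional can be easier to estimate than the underlying parameter [5, 6, 7]. Our product statistics follow the idea of Kong and Valiant [7], who estimate explained variance in regression with sublinear samples. Their chain estimators have the same error scaling as ours. The recovery of direct effects from total effects follows [8]. The lower bound uses the second-moment method [9], the I-MMSE identity [10], and auxiliary observations, a device familiar from low-rank matrix estimation [11].

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathbf e_i$ for the standard basis vectors. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The parents and ancestors of $j$ are $\mathrm{pa}(j)$ and $\mathrm{an}(j)$, and $\overline{\mathrm{an}}(j)=\mathrm{an}(j)\cup\{j\}$. Positive constants $c,C$ may change between lines. They depend only on the parameters $r$, $B$ and, where relevant, $k$, defined below.

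## 2 Data-generation process

**Latent causal model.** In the observational environment $\mathcal E^0$,
$$Z=\mathbf b+\mathbf AZ+U .$$
Here $\mathbf A_{ji}=0$ unless $i\in\mathrm{pa}(j)$, and the $U_i$ are independent with mean zero and variance one. The unit variances only fix the scale of $Z$.

**Transformation model.** In every environment $X=\mathbf GZ$, where $\mathbf G\in\mathbb R^{d\times n}$ is unknown and has full column rank.

**Intervention model.** There are $n$ interventional environments, each targeting a different node. We name each node after the environment that targets it, so $(1,\dots,n)$ need not be a causal order. In $\mathcal E^j$, the mechanism of node $j$ is replaced by an arbitrary conditional law $q_j(z_j\mid z_{\mathrm{pa}(j)})$. The intervention is *hard* if $q_j$ ignores the parents.

In every environment, define $U\triangleq(\mathbf I-\mathbf A)Z-\mathbf b$. Writing $\mathbb E_j$ for expectation in $\mathcal E^j$, set
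$$\tau_j\triangleq\mathbb E_j[U_j],\qquad \mathbf W_{ji}\triangleq\mathbb E_j[U_jU_i]\quad(i\ne j),\qquad \mathbf W_{jj}\triangleq0 .$$
Thus $\tau_j$ is the shift in the mean of the target. A *route to $j$* is a sequence $\alpha=(j_0,\dots,j_s)$ of distinct nodes with $j_s=j$ and $0\le s\le r$. Its *gain* is
$$g(\alpha)\triangleq\tau_{j_0}\mathbf W_{j_1j_0}\cdots\mathbf W_{j_sj_{s-1}} .$$

**Assumption 1** (Tails). *In every environment, $\|U_i\|_{\psi_2}\le B$ for all $i$.*

**Assumption 2** (Shift radius). *Every node has a route $\alpha$ to it with $|g(\alpha)|\ge B^{-r-1}$.*

**Assumption 3** (Margin). *Every edge $i\to j$ of the transitive reduction of $\mathcal G$ has $|\mathbf W_{ji}|\ge\theta$.*

For $r=0$, Assumption 2 says that every intervention shifts the mean of its target by at least $1/B$. For a linear Gaussian intervention, the entry $\mathbf W_{ji}$ in Assumption 3 is the change in the weight of the edge. In linear Gaussian models, [3, Assumption 1] requires every such change to be nonzero.

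**Finite sample data.** The learner receives $N$ independent samples of $X$ from each environment, collectively denoted by $\mathcal X_N$.

## 3 Recovery objectives

**Definition 1** (Graph recovery). *$N_{\mathcal G}(\theta,\delta)$ is the least $N$ for which some estimator outputs the transitive closure of $\mathcal G$ with probability at least $1-\delta$, in every model satisfying Assumptions 1–3.*

This objective keeps the environment labels. Remark 1 treats recovery up to isomorphism, as in [3, Definition 1].

**Definition 2** (Weight recovery). *Consider the models satisfying Assumptions 1–2 with hard interventions and in-degree at most $k$. $N_{\mathbf A}(\epsilon,\delta)$ is the least $N$ for which some estimator satisfies, in every such model and with probability at least $1-\delta$,*
$$\min_{\zeta\in\{\pm1\}^n}\ \max_{i,j}\big|\hat{\mathbf A}_{ji}-\zeta_i\zeta_j\mathbf A_{ji}\big|\le\epsilon .$$

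The signs are unavoidable, since $Z_i$ can be replaced by $-Z_i$.

**Variables and scores.** For an encoder $\mathbf H\in\mathbb R^{n\times d}$, let $\rho_j(\mathbf H)$ be the largest fraction of the variance of any coordinate of $\mathbf HX$ that is explained by $Z_{\overline{\mathrm{an}}(j)}$, for a fresh observational sample. Recovering $Z_j$ up to mixing with parents, or even with ancestors, gives $\rho_j=1$. As in [3], the score difference is $\boldsymbol d_X^m\triangleq\nabla\log p_X^m-\nabla\log p_X$. Its norm in $L^2(p_X)$ is denoted by $\|\cdot\|_{p_X}$.

## 4 Encoder-free graph algorithms

Let $\boldsymbol\mu_m$ and $\mathbf I+\mathbf C_m$ be the mean and covariance of $U$ in $\mathcal E^m$. A *word* is a sequence $\omega=(m_1,\dots,m_\ell)$ in $[n]$ with $2\le\ell\le2r+3$. Its *chain* is
$$T(\omega)\triangleq\boldsymbol\mu_{m_\ell}^\top\mathbf C_{m_{\ell-1}}\cdots\mathbf C_{m_2}\boldsymbol\mu_{m_1}.$$
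We write $\bar\alpha$ for the reversal of a route $\alpha$. The next lemma shows that chains encode the graph.

**Lemma 1.** *We have $\mathbf W_{ji}=0$ unless $i\in\mathrm{an}(j)$. If $\alpha$ and $\beta$ are routes to distinct nodes $i$ and $j$, then*
$$T(\alpha,j,\bar\beta)=g(\alpha)g(\beta)\mathbf W_{ji},\qquad T(\alpha,\bar\alpha)=g(\alpha)^2 .$$
*Under hard interventions, $\mathbf A(\mathbf I-\mathbf W)=-\mathbf W$.*

**Estimating the chains.** Split each environment's data into folds $f=0,\dots,2r+3$ of $2M$ samples each. For fold $f$ of $\mathcal E^m$, let $\bar{\mathbf x}^m_f$ be the sample mean, and put
$$\hat{\boldsymbol\Sigma}^m_f\triangleq\frac1{2M}\sum_{t=1}^M(\mathbf x_{2t}-\mathbf x_{2t-1})(\mathbf x_{2t}-\mathbf x_{2t-1})^\top .$$
Define
$$\hat{\boldsymbol\mu}^m_f\triangleq\bar{\mathbf x}^m_f-\bar{\mathbf x}^0_f,\qquad\hat{\mathbf C}^m_f\triangleq\hat{\boldsymbol\Sigma}^m_f-\hat{\boldsymbol\Sigma}^0_f,\qquad\mathbf P\triangleq\Big(\frac1n\sum_{m=1}^n\hat{\boldsymbol\Sigma}^m_0\Big)^\dagger .$$
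The estimated chain uses a separate fold for each position:
$$\hat T(\omega)\triangleq(\hat{\boldsymbol\mu}_\ell^{m_\ell})^\top\mathbf P\,\hat{\mathbf C}_{\ell-1}^{m_{\ell-1}}\,\mathbf P\cdots\mathbf P\,\hat{\mathbf C}_2^{m_2}\,\mathbf P\,\hat{\boldsymbol\mu}_1^{m_1}.$$

**Algorithm 1 – Graph estimation.**

1. For $i\ne j$, draw $i\to j$ if $|\hat T(\alpha,j,\bar\beta)|>\theta B^{-2r-2}/2$ for some routes $\alpha$ to $i$ and $\beta$ to $j$.
2. Return the transitive closure.

**Algorithm 2 – Weight estimation under hard interventions.**

1. For each $j$, choose a route $\alpha_j$ to $j$ that maximizes $\hat T(\alpha_j,\bar\alpha_j)$. Let $\hat g_j$ be the square root of the maximum, and declare failure if the maximum is not positive.
2. Set $\hat{\mathbf W}_{ji}=\hat T(\alpha_i,j,\bar\alpha_j)/(\hat g_i\hat g_j)$ for $i\neq j$, and $\hat{\mathbf W}_{jj}=0$.
3. Let $\hat{\mathbf A}_{j,:}$ minimize $\|\mathbf a(\mathbf I-\hat{\mathbf W})+\hat{\mathbf W}_{j,:}\|_\infty$ over row vectors $\mathbf a$ with at most $k$ nonzero entries.

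Both algorithms run in polynomial time for fixed $r$ and $k$.

For $r=0$, Algorithm 1 tests whether the projections of the data on $\mathbf P\hat{\boldsymbol\mu}^i$ and $\mathbf P\hat{\boldsymbol\mu}^j$ become correlated in $\mathcal E^j$. Heuristically, each projection has correlation only $\sqrt{N/n}$ with its latent counterpart. An edge therefore produces a correlation of order $\theta N/n$. For constant $\theta$, this exceeds the noise level $N^{-1/2}$ once $N\gg n^{2/3}$.

## 5 Minimax sample complexity analysis

Throughout, $r\ge0$ and $B\ge4$ are fixed, $\delta\in(0,1/3]$, and $L\triangleq\log(n/\delta)$. Both upper bounds rest on the following estimate.

**Lemma 2.** *Under Assumption 1, there is a constant $C_1$ with the following property. If $C_1L\le M\le n$, then with probability at least $1-\delta$ every word satisfies*
$$|\hat T(\omega)-T(\omega)|\le C_1\sqrt{\frac LM}\Big(\frac nM\Big)^{r+1}.$$

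**Theorem 1** (Sample complexity – Graph). *There are $c,C>0$ such that, whenever $\theta\in(0,1/4]$ and $K=L/\theta^2\le cn$,*
$$c\,n^{\frac{2r+2}{2r+3}}K^{\frac1{2r+3}}\ \le\ N_{\mathcal G}(\theta,\delta)\ \le\ C\,n^{\frac{2r+2}{2r+3}}K^{\frac1{2r+3}}. \tag{1}$$
*Algorithm 1 attains the upper bound. The lower bound holds even for linear Gaussian models with hard interventions, a known causal order, a known observational distribution, and a square $\mathbf G$ of condition number at most $3$.*

The exponent tends to one as $r$ grows. Hence no exponent below one is possible without a bound on the shift radius.

**Remark 1.** *For recovery up to isomorphism, the lower bound holds with $\log(1/\delta)$ in place of $L$. The exponent of $n$ is unchanged.*

**Theorem 2** (Sample complexity – Weights). *Fix $k\ge2r+1$. Whenever $\epsilon\in(0,1/12]$ and $K=L/\epsilon^2\le cn$, the bounds (1) hold for $N_{\mathbf A}(\epsilon,\delta)$. Algorithm 2 attains the upper bound.*

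If all edge weights exceed $2\epsilon$ in magnitude, thresholding $\hat{\mathbf A}$ at $\epsilon$ recovers $\mathcal G$ itself. The last theorem shows that the representation remains out of reach at these sample sizes.

**Theorem 3** (Lower bound – Variables and scores). *Let $n$ be a multiple of $2r+2$ and let $N\le n$. There is a linear Gaussian latent model with hard interventions and in-degree at most $r$, satisfying Assumptions 1–3 with $B=4$ and $\theta=1/4$, together with a random square $\mathbf G$ of condition number at most $3$, for which the following hold.*

*(a) Every encoder $\mathbf H(\mathcal X_N)$ with nonzero rows satisfies*
$$\mathbb E\,\frac1n\sum_{j=1}^n\rho_j(\mathbf H)\le C\,\frac{N+\log n}{n}.$$

*(b) For every $m\in[n]$, every score difference estimator satisfies*
$$\mathbb E\big\|\hat{\boldsymbol d}_X^m-\boldsymbol d_X^m\big\|_{p_X}^2\ge\Big(1-C\Big(\frac Nn+\frac1{\sqrt n}\Big)\Big)\big\|\boldsymbol d_X^m\big\|_{p_X}^2 .$$

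For comparison, the graph guarantee of [3, Theorem 1] requires a relative score difference error of $\mathcal O(1/n)$. Theorems 1 and 3 show that the graph can be recovered while the best possible relative error tends to one.

## 6 Conclusion

The latent graph can be strictly cheaper to learn than the variables it connects. Its cost is set by the distance from each node to a mean-shifted intervention, and we have determined that cost up to constants in the sublinear regime.

The upper bounds rely on linear observational mechanisms and noiseless mixing, and Algorithm 1 takes $r$, $B$, and $\theta$ as inputs. The minimax statements assume equal sample sizes across environments. Whether a similar separation holds for the general nonlinear latent models of [3] remains open.

# Appendices

## A Organization of the proofs

Appendix B proves the population identities. Appendix C shows that both algorithms tolerate bounded errors in the chains. Appendix D bounds these errors and completes the upper bounds. Appendix E proves the lower bounds.

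## B Population identities

*Proof of Lemma 1:* In $\mathcal E^j$, the variables $(U_i)_{i\ne j}$ keep their independent observational laws. The variable $U_j$ is a function of $(U_i)_{i\in\mathrm{an}(j)}$ and independent randomness. Hence $\mathbf W_{ji}=0$ for $i\notin\mathrm{an}(j)$, and
$$\boldsymbol\mu_j=\tau_j\mathbf e_j,\qquad\mathbf C_j=\mathbf e_j\mathbf W_{j,:}+\mathbf W_{j,:}^\top\mathbf e_j^\top+(\mathrm{Var}_j(U_j)-1)\,\mathbf e_j\mathbf e_j^\top. \tag{2}$$
Thus $\mathbf C_j\mathbf e_i=\mathbf W_{ji}\mathbf e_j$ for $i\ne j$. For a route $\alpha=(j_0,\dots,j_s)$, this gives
$$\mathbf C_{j_s}\cdots\mathbf C_{j_1}\boldsymbol\mu_{j_0}=g(\alpha)\,\mathbf e_{j_s}.$$
Both chain identities follow, since each $\mathbf C_m$ is symmetric.

Now let the intervention on $j$ be hard, and put $\boldsymbol\Pi=(\mathbf I-\mathbf A)^{-1}$. In the expression $U_j=Z_j-\mathbf b_j-\mathbf A_{j,:}Z$, the variable $Z_j$ is independent of $(U_i)_{i\ne j}$. The parents of $j$ still equal the corresponding coordinates of $\boldsymbol\Pi(\mathbf b+U)$. Therefore $\mathbf W=-\mathbf A\boldsymbol\Pi=\mathbf I-\boldsymbol\Pi$, and so $\mathbf A(\mathbf I-\mathbf W)=-\mathbf W$. ∎

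Bessel's inequality gives $\|\mathbf W_{j,:}\|^2\le\mathbb E_j[U_j^2]$. Under Assumption 1, it follows that
$$|\tau_j|,\quad\|\mathbf W_{j,:}\|,\quad\|\mathbf C_j\|,\quad|g(\alpha)|\ \le\ C. \tag{3}$$

## C Guarantees under bounded chain error

**Lemma 3.** *Suppose that $|\hat T(\omega)-T(\omega)|\le\eta$ for every word.*

*(i) Under Assumptions 2–3, Algorithm 1 is correct if $\eta<\theta B^{-2r-2}/2$.*

*(ii) In the setting of Definition 2, Algorithm 2 has error at most $C\eta$ if $\eta\le c$.*

*Proof:* (i) If $i\notin\mathrm{an}(j)$, all tested chains vanish by Lemma 1, so $i\to j$ is not drawn. If $i\to j$ lies in the transitive reduction, some tested chain has magnitude at least $\theta B^{-2r-2}$, so the edge is drawn. The drawn graph thus lies between the transitive reduction and the transitive closure.

(ii) The choice of $\alpha_j$ gives $g(\alpha_j)^2\ge B^{-2r-2}-2\eta\ge B^{-2r-2}/2$. Let $\zeta_j$ be the sign of $g(\alpha_j)$. By Lemma 1 and (3),
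$$|\hat{\mathbf W}_{ji}-\zeta_i\zeta_j\mathbf W_{ji}|\le C\eta .$$
Conjugation by $\mathrm{diag}(\zeta)$ preserves the identity $\mathbf A(\mathbf I-\mathbf W)=-\mathbf W$, so we may assume that all $\zeta_j=1$.

Let $\mathbf a$ be a row vector supported on a set $S$ with $|S|\le2k$. The principal submatrix $\mathbf W_{SS}$ is nilpotent and has bounded entries. Hence $(\mathbf I-\mathbf W_{SS})^{-1}=\sum_{t=0}^{2k-1}\mathbf W_{SS}^t$ is bounded, and
$$\|\mathbf a\|_1\le C\|\mathbf a(\mathbf I-\mathbf W)\|_\infty. \tag{4}$$
In particular, $\|\mathbf A_{j,:}\|_1\le C$. The true row therefore has objective value at most $C\eta$ in step 3, and so does the minimizer.

Their difference $\mathbf a$ has at most $2k$ nonzero entries and satisfies $\|\mathbf a(\mathbf I-\hat{\mathbf W})\|_\infty\le C\eta$. By (4), $\|\mathbf a\|_1\le C\eta+C\eta\|\mathbf a\|_1$. For small $\eta$, this gives $\|\mathbf a\|_1\le C\eta$. ∎

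## D Sample complexity upper bounds

### D.1 Proof of Lemma 2

**Change of coordinates.** We have $X=\tilde{\mathbf G}(\mathbf b+U)$, where $\tilde{\mathbf G}=\mathbf G(\mathbf I-\mathbf A)^{-1}$ has full column rank. Every invertible $\mathbf S$ satisfies
$$\tilde{\mathbf G}^\top(\tilde{\mathbf G}\mathbf S\tilde{\mathbf G}^\top)^\dagger\tilde{\mathbf G}=\mathbf S^{-1}.$$
So $\hat T$ is unchanged when computed from $U$ in place of $X$, provided the pooled sample covariance of $U$ is invertible. We work with $U$ and verify invertibility below.

**Concentration.** In $\mathcal E^j$, split $\mathbf v^\top U$ into $\mathbf v_jU_j$ and a sum of independent centered terms. This shows that $\|\mathbf v^\top U\|_{\psi_2}\le C\|\mathbf v\|$, and the same holds in $\mathcal E^0$.

Let $\mathbf y_1,\dots,\mathbf y_J$ be independent centered vectors with this property. Let $\bar{\mathbf y}$ be their average, and put $\boldsymbol\Lambda=J^{-1}\sum_t(\mathbf y_t\mathbf y_t^\top-\mathbb E\mathbf y_t\mathbf y_t^\top)$. For fixed unit vectors $\mathbf u,\mathbf v$ and $x\ge1$, the Hoeffding and Bernstein inequalities [12, Chapter 2] give
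$$|\mathbf u^\top\bar{\mathbf y}|\le C\sqrt{x/J},\qquad|\mathbf u^\top\boldsymbol\Lambda\mathbf v|\le C\big(\sqrt{x/J}+x/J\big),$$
each with probability at least $1-2e^{-x}$. A union bound over a $1/4$-net gives the same bounds for $\|\bar{\mathbf y}\|$ and $\|\boldsymbol\Lambda\|$, with $n+x$ in place of $x$.

We use these bounds $\mathcal O(n^{2r+3})$ times. Taking $x$ to be a large multiple of $L$ makes the total failure probability at most $\delta$.

Recall that $L\le M\le n$. For one fold and one environment, and for unit vectors $\mathbf u,\mathbf v$ independent of that fold, we obtain
$$|\mathbf u^\top(\hat{\boldsymbol\mu}-\boldsymbol\mu)|,\ \ |\mathbf u^\top(\hat{\mathbf C}-\mathbf C)\mathbf v|\ \le\ C\sqrt{L/M}, \tag{5}$$
$$\|\hat{\boldsymbol\mu}\|,\ \ \|\hat{\mathbf C}\mathbf v\|\ \le\ C\sqrt{n/M}. \tag{6}$$
The last bound holds because each sample covariance is positive semidefinite, so that
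$$\|\hat{\boldsymbol\Sigma}\mathbf v\|^2\le\|\hat{\boldsymbol\Sigma}\|\cdot\mathbf v^\top\hat{\boldsymbol\Sigma}\mathbf v\le Cn/M .$$

**Whitening.** By (2), $\sum_m\mathbf C_m$ equals $\mathbf W+\mathbf W^\top$ plus a bounded diagonal matrix. By (3), $\|\mathbf W\|_{\rm F}\le C\sqrt n$. The expectation of the pooled covariance is therefore within $C/\sqrt n$ of $\mathbf I$.

The pooled covariance averages $nM$ independent terms, so it deviates from its expectation by at most $C/\sqrt M$. For $C_1$ large, it is invertible and
$$\|\mathbf P-\mathbf I\|\le C/\sqrt M,\qquad\|\mathbf P\|\le2. \tag{7}$$

**Telescoping.** Fix a word of length $\ell$, and index its true and estimated factors by their positions. For $2\le f\le\ell-1$, define
$$\mathbf v_1=\mathbf P\hat{\boldsymbol\mu}_1,\qquad\mathbf v_f=\mathbf P\hat{\mathbf C}_f\mathbf v_{f-1},\qquad\mathbf u_{\ell-1}=\boldsymbol\mu_\ell,\qquad\mathbf u_{f-1}=\mathbf C_f\mathbf P\mathbf u_f .$$
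The vector $\mathbf v_f$ depends only on folds $0,\dots,f$. Applying (6) successively gives $\|\mathbf v_f\|\le C(n/M)^{f/2}$. Each $\mathbf u_f$ depends only on fold $0$ and has norm at most $C$. Moreover,
$$\hat T(\omega)-\mathbf u_1^\top\mathbf P\boldsymbol\mu_1=(\hat{\boldsymbol\mu}_\ell-\boldsymbol\mu_\ell)^\top\mathbf v_{\ell-1}+\sum_{f=2}^{\ell-1}(\mathbf P\mathbf u_f)^\top(\hat{\mathbf C}_f-\mathbf C_f)\mathbf v_{f-1}+(\mathbf P\mathbf u_1)^\top(\hat{\boldsymbol\mu}_1-\boldsymbol\mu_1).$$
In each term, the estimation error is independent of the vectors that multiply it. By (5), the right side has magnitude at most $C\sqrt{L/M}\,(n/M)^{(\ell-1)/2}$.

Finally, $\mathbf u_1^\top\mathbf P\boldsymbol\mu_1$ becomes $T(\omega)$ when every $\mathbf P$ is replaced by $\mathbf I$. By (3) and (7), this replacement changes it by at most $C/\sqrt M$. Since $(\ell-1)/2\le r+1$, the lemma follows. ∎

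### D.2 Upper bounds in Theorems 1 and 2

Take $M=\lceil C_2\,n(K/n)^{1/(2r+3)}\rceil$, with $C_2$ a large constant. If $K\le cn$ for a small enough $c$, then $C_1L\le C_2K\le M\le n$.

Lemma 2 bounds all chain errors by $C_1C_2^{-(2r+3)/2}\sqrt{L/K}$. Here $\sqrt{L/K}$ equals $\theta$ in Theorem 1 and $\epsilon$ in Theorem 2. For $C_2$ large, Lemma 3 gives both upper bounds with $N=(4r+8)M$. ∎

## E Sample complexity lower bounds

### E.1 The models

Let $n=\nu(r+1)$ with $\nu=2p$ even. Arrange the nodes into $\nu$ directed paths, each with levels $0,\dots,r$. Write $j^-$ for the predecessor of $j$ on its path. Group the paths into $p$ pairs, and let $i_l,j_l$ be the two level-$r$ nodes of pair $l$.

- In model $\mathsf M_0$, set $\tau_j=1/2$ at level $0$ and $\mathbf W_{jj^-}=1/4$ at the other levels. All other entries of $\tau$ and $\mathbf W$ are zero.
- Model $\mathsf M_l$, for $l\in[p]$, has the additional entry $\mathbf W_{j_li_l}=\theta$.

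To realize these values, take standard Gaussian noise, $\mathbf b=0$, and
$$\mathbf A=\mathbf I-(\mathbf I-\mathbf W)^{-1}=-\sum_{t\ge1}\mathbf W^t .$$
Let the intervention on $j$ set $Z_j\sim\mathcal N(\tau_j,\,1-\|\mathbf W_{j,:}\|^2)$. The calculation in Appendix B gives $U_j=Z_j+\mathbf W_{j,:}U$ in $\mathcal E^j$, so the model has the prescribed $\tau$ and $\mathbf W$.

Directed paths in the support of $\mathbf W$ are unique, so the sum defining $\mathbf A$ has no cancellations. The graph $\mathcal G$ is therefore the transitive closure of that support, and the support is its transitive reduction. The in-degree is at most $2r+1$, and at most $r$ in $\mathsf M_0$. Assumptions 1–3 hold with $B=4$. All the models share a causal order.

Let $\mathbf O=[\mathbf o_1,\dots,\mathbf o_n]$ be a Haar-distributed orthogonal matrix, and set $\mathbf G=\mathbf O(\mathbf I-\mathbf A)$. Since $\|\mathbf W\|\le1/2$, its condition number is at most $3$. We have $X=\mathbf OU$. Thus $X\sim\mathcal N(0,\mathbf I)$ in $\mathcal E^0$, while in $\mathcal E^j$,
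$$X\sim\mathcal N\Big(\tau_j\mathbf o_j,\ \mathbf I+\sum_i\mathbf W_{ji}(\mathbf o_i\mathbf o_j^\top+\mathbf o_j\mathbf o_i^\top)\Big). \tag{8}$$
Let $\mathbb P_l$ be the law of $\mathcal X_N$ under $\mathsf M_l$, averaged over $\mathbf O$.

### E.2 Splitting the samples

We use two kinds of observations, called *atoms*. All atoms are conditionally independent given $\mathbf O$.

- A *mean atom* at $j$ has law $\mathcal N(\mathbf o_j/\sqrt2,\ \mathbf I)$.
- A *pair atom* at $\{i,j\}$ of strength $\lambda\in(0,1/2]$ has law $\mathcal N\big(0,\ \mathbf I+\lambda(\mathbf o_i\mathbf o_j^\top+\mathbf o_j\mathbf o_i^\top)\big)$.

Let $\mathcal D_0$ consist of $N$ mean atoms at each level-$0$ node and $N$ pair atoms of strength $1/2$ at each $\{j^-,j\}$. Let $\mathcal B_l$ consist of $N$ pair atoms of strength $2\theta$ at $\{i_l,j_l\}$. Put $\mathcal D=(\mathcal D_0,\mathcal B_1,\dots,\mathcal B_p)$.

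By (8), a sample from $\mathcal E^j$ can be generated as $(\mathbf x'+\mathbf x'')/\sqrt2$, where $\mathbf x'$ is the corresponding atom of $\mathcal D_0$. The vector $\mathbf x''$ is independent standard Gaussian noise, except that it comes from $\mathcal B_l$ when the model is $\mathsf M_l$ and $j=j_l$.

For observations $\mathcal A$ and $\mathcal S$ that are conditionally independent given $\mathbf O$, define
$$F(\mathcal A\mid\mathcal S)\triangleq\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathcal A\mid\mathcal S)\,\big\|\,\text{standard Gaussian}\big).$$
This quantity is nonnegative and obeys the chain rule. By convexity, it cannot decrease when $\mathcal S$ is enlarged. Data processing gives
$$\mathrm{KL}(\mathbb P_l\,\|\,\mathbb P_0)\le F(\mathcal B_l\mid\mathcal D_0). \tag{9}$$

Given $\mathcal S$, let $\mathbf O$ and $\mathbf O'$ be independent draws from the posterior, and put $q_{ij}=\langle\mathbf o_i,\mathbf o_j'\rangle$. Define the *overlap*
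$$Q_i(\mathcal S)\triangleq\mathbb E\,q_{ii}^2=\mathbb E\big\|\mathbb E[\mathbf o_i\mathbf o_i^\top\mid\mathcal S]\big\|_{\rm F}^2 .$$
By Jensen's inequality, processing $\mathcal S$ cannot increase $Q_i$. By Cauchy–Schwarz,
$$\mathbb E\,q_{ij}^2=\mathbb E\big\langle\mathbb E[\mathbf o_i\mathbf o_i^\top\mid\mathcal S],\ \mathbb E[\mathbf o_j\mathbf o_j^\top\mid\mathcal S]\big\rangle\le\sqrt{Q_iQ_j}. \tag{10}$$

We also use the standard second-moment bound. If $\phi$ is the standard Gaussian density and $\mathbb E\phi_{\mathbf O}$ is a mixture, then
$$\mathrm{KL}(\mathbb E\phi_{\mathbf O}\,\|\,\phi)\le\log\mathbb E\int\frac{\phi_{\mathbf O}\,\phi_{\mathbf O'}}{\phi}. \tag{11}$$

**Lemma 4** (One atom). *A mean atom $\mathbf x$ at $j$ satisfies $F(\mathbf x\mid\mathcal S)\le\sqrt{Q_j(\mathcal S)}$. A pair atom $\mathbf x$ at $\{i,j\}$ of strength $\lambda$ satisfies*
$$F(\mathbf x\mid\mathcal S)\le4\lambda^2\sqrt{Q_i(\mathcal S)\,Q_j(\mathcal S)} .$$

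*Proof:* Apply (11) conditionally on $\mathcal S$, and use $\log z\le z-1$. For a mean atom, the integral is $e^{q_{jj}/2}\le1+|q_{jj}|$. The first claim follows from $\mathbb E|q_{jj}|\le\sqrt{Q_j}$.

For covariances $\mathbf I+\boldsymbol\Delta$ and $\mathbf I+\boldsymbol\Delta'$, the integral is $\det(\mathbf I-\boldsymbol\Delta\boldsymbol\Delta')^{-1/2}$. For a pair atom, Sylvester's identity gives
$$\det(\mathbf I-\boldsymbol\Delta\boldsymbol\Delta')=1-2\lambda^2(q_{ii}q_{jj}+q_{ij}q_{ji})+\lambda^4(q_{ii}q_{jj}-q_{ij}q_{ji})^2\ \ge\ 1-y,$$
where $y=2\lambda^2(|q_{ii}q_{jj}|+|q_{ij}q_{ji}|)$. The squares of the four inner products sum to at most $2$, so $y\le2\lambda^2\le1/2$. Hence $(1-y)^{-1/2}\le1+y$. Finally, Cauchy–Schwarz and (10) give $\mathbb Ey\le4\lambda^2\sqrt{Q_iQ_j}$. ∎

**Lemma 5** (Haar moments). *Let $m$ be even, and let $\mathbf o_1,\dots,\mathbf o_m$ be a Haar orthonormal basis of $\mathbb R^m$. For any fixed unit vectors $\mathbf h_1,\dots,\mathbf h_m$,*
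$$\mathbb E\exp\Big(\frac m{16}\sum_{i=1}^m\langle\mathbf h_i,\mathbf o_i\rangle^2\Big)\le2^{m/4}.$$

*Proof:* By Cauchy–Schwarz, it suffices to prove the same bound for each half of the sum with coefficient $m/8$. Reveal the columns of one half in turn. Each is conditionally uniform on the unit sphere of a subspace of dimension at least $m/2$. So the conditional moment of $\langle\mathbf h_i,\mathbf o_i\rangle$ of order $2t$ is at most $(2t-1)!!\,(2/m)^t$.

Expanding the exponential, each of the $m/2$ conditional factors is at most $\mathbb Ee^{\xi^2/4}=\sqrt2$, where $\xi\sim\mathcal N(0,1)$. ∎

### E.3 Contraction of overlaps

**Lemma 6.** *If $N\le n$, every node $i$ at level $s$ satisfies*
$$Q_i(\mathcal D)\le C\Big(\frac1n+\Big(\frac Nn\Big)^{2s+2}\Big).$$

*Proof:* Let $V_s$ be the set of nodes at levels $s$ and above. Introduce the auxiliary observations
$$\mathcal Y_s^t\triangleq\big(\sqrt t\,\mathbf o_i\mathbf o_i^\top+\boldsymbol\Gamma_i\big)_{i\in V_s},$$
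where the matrices $\boldsymbol\Gamma_i$ have independent standard Gaussian entries. Define
$$h_s(t)\triangleq\max_{i\in V_s}Q_i(\mathcal D,\mathcal Y_s^t),\qquad t_s\triangleq\frac{\nu}{16\cdot3^{s+1}},\qquad\bar h_s\triangleq h_s(t_s),\qquad\bar h_{-1}\triangleq1 .$$
The function $h_s$ is nondecreasing, since a smaller $t$ can be simulated by adding noise. We prove that, for $0\le s\le r$,
$$\bar h_s\le\frac Cn+C\Big(\frac Nn\Big)^2\bar h_{s-1}. \tag{12}$$
The lemma then follows by induction, because $Q_i(\mathcal D)\le\bar h_s$. Fix $s$, and let $0\le t\le t_{s-1}=3t_s$.

**Step 1: a lower bound on $F(\mathcal Y_s^t\mid\mathcal D)$.** In terms of mutual information,
$$F(\mathcal Y_s^t\mid\mathcal D)=\tfrac12\,t\,|V_s|-I(\mathbf O;\mathcal Y_s^t\mid\mathcal D).$$
The I-MMSE identity [10] states that the $t$-derivative of this mutual information is half the minimum mean squared error for the signal $(\mathbf o_i\mathbf o_i^\top)_{i\in V_s}$. That error equals $\sum_{i\in V_s}\big(1-Q_i(\mathcal D,\mathcal Y_s^t)\big)$.

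The experiment is invariant under permuting the pairs of paths and under swapping the two paths of a pair. The overlap is therefore the same at all $\nu$ nodes of a level. Writing $\psi(t)=\int_0^th_s(u)\,du$, we obtain
$$F(\mathcal Y_s^t\mid\mathcal D)=\frac12\int_0^t\sum_{i\in V_s}Q_i(\mathcal D,\mathcal Y_s^u)\,du\ \ge\ \frac\nu2\,\psi(t). \tag{13}$$

**Step 2: an upper bound.** Let $\mathcal D^+$ consist of the atoms of $\mathcal D$ that involve a node of $V_s$, and let $\mathcal D^-$ consist of the others. By nonnegativity and the chain rule,
$$F(\mathcal Y_s^t\mid\mathcal D)\le F(\mathcal Y_s^t,\mathcal D^+\mid\mathcal D^-)=F(\mathcal Y_s^t\mid\mathcal D^-)+F(\mathcal D^+\mid\mathcal D^-,\mathcal Y_s^t).$$

For the first term, condition additionally on $(\mathbf o_i)_{i\notin V_s}$, which can only increase it. The atoms of $\mathcal D^-$ depend on $\mathbf O$ only through these columns. The remaining columns are thus a Haar basis of a known subspace, whose dimension $|V_s|\ge\nu$ is even. Since $t\le\nu/16$, (11) and Lemma 5 give
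$$F(\mathcal Y_s^t\mid\mathcal D^-)\le\log\mathbb E\exp\Big(t\sum_{i\in V_s}q_{ii}^2\Big)\le n .$$

For the second term, apply the chain rule to the at most $2nN$ atoms of $\mathcal D^+$. Bound each increment by Lemma 4, and then enlarge the conditioning in the overlaps to $(\mathcal D,\mathcal Y_s^t)$.

Each atom has a node in $V_s$, whose overlap is at most $h_s(t)$. Its other node, if there is one, has overlap at most $\bar h_{s-1}$. This is trivial for $s=0$. For $s\ge1$, that node lies in $V_{s-1}$, and $\mathcal Y_s^t$ can be simulated from $\mathcal Y_{s-1}^{t_{s-1}}$. Mean atoms occur in $\mathcal D^+$ only when $s=0$. Since $4\lambda^2\le1$, we conclude that
$$F(\mathcal Y_s^t\mid\mathcal D)\le n+2nN\sqrt{\bar h_{s-1}\,h_s(t)}. \tag{14}$$

**Step 3: a differential inequality.** Put $\kappa_1=2(r+1)$ and $\kappa_2=16(r+1)^2N^2\bar h_{s-1}$. By (13) and (14),
$$\psi\le\kappa_1+\sqrt{\kappa_2\,\psi'}\qquad\text{almost everywhere on }[0,3t_s].$$
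Suppose that $\psi(2t_s)>\kappa_1$. Then $\psi'/(\psi-\kappa_1)^2\ge1/\kappa_2$ almost everywhere on $[2t_s,3t_s]$. Integrating gives $1/(\psi(2t_s)-\kappa_1)\ge t_s/\kappa_2$. So in every case, $\psi(2t_s)\le\kappa_1+\kappa_2/t_s$.

Since $h_s$ is nondecreasing,
$$\bar h_s\le\frac{\psi(2t_s)}{t_s}\le\frac{\kappa_1}{t_s}+\frac{\kappa_2}{t_s^2}.$$
As $t_s\ge cn$, this proves (12). ∎

### E.4 Lower bounds in Theorems 1 and 2

The condition $K\le cn$, with $c$ small, forces $n$ to be large. If $2r+2$ does not divide $n$, add fewer than $2r+2$ isolated, mean-shifted nodes that are observed without mixing. They have the same law in every model and affect only the constants. We may also assume $N\le n$, since otherwise the claimed bound is immediate.

Combine (9), the chain rule, Lemma 4, and Lemma 6 at level $r$. For every $l\in[p]$,
$$\mathrm{KL}(\mathbb P_l\,\|\,\mathbb P_0)\le16\,\theta^2N\sqrt{Q_{i_l}(\mathcal D)\,Q_{j_l}(\mathcal D)}\le C\theta^2\Big(\frac Nn+\frac{N^{2r+3}}{n^{2r+2}}\Big). \tag{15}$$

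Consider an estimator that meets Definition 1. Let $E_l$ be the event that it outputs the transitive closure of the graph of $\mathsf M_l$. The events $E_1,\dots,E_p$ are disjoint, and each is an error under $\mathsf M_0$. So some $l$ has $\mathbb P_0(E_l)\le\delta/p$, while $\mathbb P_l(E_l)\ge1-\delta$. Data processing gives
$$\mathrm{KL}(\mathbb P_l\,\|\,\mathbb P_0)\ge(1-\delta)\log(p/\delta)-\log2\ge cL .$$
Together with (15), this yields $K\le C(1+N^{2r+3}/n^{2r+2})$. Since $K\ge\log n$ and $n$ is large, $N^{2r+3}\ge c\,n^{2r+2}K$. This proves Theorem 1.

For Theorem 2, take $\theta=3\epsilon$. The entry $\mathbf A_{j_li_l}$ equals $-\theta$ in $\mathsf M_l$ and zero in all the other models. An $\epsilon$-accurate estimate therefore identifies the model, and the same argument applies.

For Remark 1, the closures for $\mathsf M_0$ and $\mathsf M_1$ have different numbers of edges. Distinguishing them requires
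$$\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge c\log\frac1\delta .$$
By (15), either $N\ge cn$ or $N^{2r+3}\ge c\,n^{2r+2}\theta^{-2}\log(1/\delta)$. Either alternative gives the stated bound. ∎

### E.5 Proof of Theorem 3

We use the model $\mathsf M_0$.

**(a)** Normalize the rows $\mathbf h_m$ of $\mathbf H$ to unit length. The vectors $Z_{\overline{\mathrm{an}}(j)}$ and $U_{\overline{\mathrm{an}}(j)}$ determine each other, so
$$\rho_j(\mathbf H)=\max_m\sum_{i\in\overline{\mathrm{an}}(j)}\langle\mathbf h_m,\mathbf o_i\rangle^2 .$$
Each node lies in at most $r+1$ of the sets $\overline{\mathrm{an}}(j)$. Hence $\sum_j\rho_j\le(r+1)R$, where $R\triangleq\sum_i\max_m\langle\mathbf h_m,\mathbf o_i\rangle^2$.

Each law in (8) has divergence at most $1/8$ from $\mathcal N(0,\mathbf I)$. Therefore $I(\mathbf O;\mathcal X_N)\le nN/8$. When $\mathbf O$ is drawn independently of $\mathbf H$, summing Lemma 5 over the $n^n$ assignments of rows to nodes gives $\mathbb Ee^{nR/16}\le n^n2^{n/4}$. The Donsker–Varadhan inequality then gives, under the true joint law,
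$$\frac n{16}\,\mathbb ER\le\frac{nN}8+n\log n+\frac n4\log2 .$$
This proves (a).

**(b)** The observational law $\mathcal N(0,\mathbf I)$ does not depend on $\mathbf O$. The posterior mean of $\boldsymbol d_X^m$ therefore minimizes the risk, and its risk is
$$\mathbb E\|\boldsymbol d_X^m\|_{p_X}^2-\mathbb E\big\langle\boldsymbol d_X^m(\mathbf O),\,\boldsymbol d_X^m(\mathbf O')\big\rangle_{p_X},$$
where $\mathbf O$ and $\mathbf O'$ are independent posterior draws given $\mathcal X_N$.

At level $0$, we have $\boldsymbol d_X^m=\mathbf o_m/2$. Its squared norm is $1/4$, and the inner product is $q_{mm}/4$.

At the other levels, (8) gives
$$\boldsymbol d_X^m(\mathbf x)=\mathbf V\mathbf D\mathbf V^\top\mathbf x,\qquad\mathbf V=[\mathbf o_{m^-},\mathbf o_m],\qquad\mathbf D=\frac1{15}\begin{pmatrix}-1&4\\4&-1\end{pmatrix}.$$
Its squared norm is $34/225$, and the inner product is at most $\|\mathbf V^\top\mathbf V'\|_{\rm F}^2$.

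By (10), the expected inner product is in both cases at most $C\max_i\sqrt{Q_i(\mathcal X_N)}$. The data $\mathcal X_N$ can be simulated from $\mathcal D$, so Lemma 6 bounds this by $C(N/n+n^{-1/2})$. This proves (b). ∎
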